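\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\propref}[1]{Proposition~\ref{#1}}
\newcommand{\appref}[1]{Appendix~\ref{#1}}

\begin{document}

\title{Making Gradient Descent Variance-Optimal\\ for Non-Smooth Strongly Convex Problems}
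\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with suffix averaging minimizes a $\lambda$-strongly convex function at the rate $\Ocal(G^2/\lambda T)$, where $G^2$ bounds the second moment of the stochastic gradients. The statistical limit is $\sigma^2/\lambda T$, where $\sigma^2$ is their variance, and it can be arbitrarily smaller. For non-smooth problems in $\reals^d$, cutting-plane methods can trade $G^2$ for $\sigma^2$, but they multiply the rate by $d$. We show that this factor is unnecessary. A variant of SGD, which learns a metric from products of independent gradient samples, attains expected error $\epsilon$ with $\Ocal(\sigma^2/\lambda\epsilon+d^2\log^3(G^2/\lambda\epsilon))$ oracle calls. The leading term has no dependence on $d$ or $G$ and no logarithm, and the noise only needs a finite variance. Hence the minimax rate is $\Theta(\sigma^2/\lambda T)$ after a burn-in of $\tilde{\Ocal}(d^2)$ calls. We also prove that the burn-in cannot be nearly linear in $d$, as it is without noise: its exponent must be at least $11/10$.
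\end{abstract}

\section{Introduction}

Many learning problems ask us to minimize a convex function $F$ which can be accessed only through unbiased estimates of its subgradients. The usual tool is stochastic gradient descent (SGD). When the objective is regularized, as in Support Vector Machines, $F$ is strongly convex, but it need not be smooth.

For such problems, Rakhlin, Shamir and Sridharan \cite{RSS} proved that averaging a suffix of the SGD iterates gives expected error $\Ocal(G^2/\lambda T)$ after $T$ steps. Here $\lambda$ is the strong convexity parameter, and $G^2$ bounds the second moment of the gradient estimates. Epoch-based methods achieve the same rate \cite{HK,JN}, and in terms of $G,\lambda,T$ alone it cannot be improved.

A second moment, however, adds up two different things: the variance $\sigma^2$ of the estimate, and the squared norm of the subgradient being estimated. Only the first is a statistical obstacle. For smooth $F$, the second can be confined to lower-order terms \cite{GL}. For non-smooth $F$, subgradients may stay large arbitrarily close to the optimum, and SGD keeps paying for them. If the dimension $d$ exceeds $T$, so does every algorithm \cite{NY}. But once $T$ is much larger than $d$, a noiseless problem can be solved at a geometric rate, and one may hope that a noisy problem can be solved at the rate $\sigma^2/\lambda T$.

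The best general bounds we are aware of miss this goal by a factor of $d$. They come from cutting-plane methods with averaged gradients, where each of $\tilde{\Ocal}(d)$ cuts pays for the noise separately (see \cite{MOSZ}). Together with SGD, this gives error $\epsilon$ after
\begin{equation}\label{eq:known}
\min\left\{\Ocal\left(\frac{G^2}{\lambda\epsilon}\right),~
\tilde{\Ocal}\left(d\cdot\frac{\sigma^2}{\lambda\epsilon}+d\right)\right\}
\end{equation}
oracle calls. This paper removes the factor, and makes the following contributions:
\begin{itemize}
\item We give an algorithm with expected error
\[
\Ocal\left(\frac{\sigma^2}{\lambda T}+\frac{G^2}{\lambda}\exp\left(-c\,(T/d^2)^{1/3}\right)\right),
\]
where all constants are universal (\thmref{thm:main}). So after a burn-in of $\tilde{\Ocal}(d^2)$ calls, the second moment in the theorem of \cite{RSS} can be replaced by the variance. The resulting rate is optimal up to a universal constant.
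\item We show that the costs of noise and of non-smoothness do not simply add. No algorithm has complexity $\tilde{\Ocal}(\sigma^2/\lambda\epsilon+d^{s})$ with $s<11/10$, even for Gaussian noise (\thmref{thm:lower}).
\item We extend the upper bound to convex functions which are not strongly convex, and to high probability. Neither extension needs more than a finite variance.
\end{itemize}

As for related work, the result of \cite{RSS} has been refined in many ways. These include other averaging schemes \cite{LSB,SZ}, sharp tail bounds \cite{HLPR}, guarantees for the last iterate \cite{SZ,HLPR,JNN}, and adaptation to an unknown $\lambda$ \cite{JN,CH}. All of these bounds scale with $G^2$. Mini-batch versions of the ellipsoid method appear in \cite{GZ}. Closest to our work is that of Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ}. For convex problems of radius $R$, they obtain $\tilde{\Ocal}(d\sigma^2R^2/\epsilon^2+d)$ calls under a variance bound, which gives the second term of \eqref{eq:known} by restarting. They avoid the factor $d$ when the noise is isotropic, meaning that it is of order $\sigma/\sqrt{d}$ in each direction with high probability. Our results show that for general noise the factor can still be avoided, but only at the price of a larger additive term.

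Several of our tools are borrowed. Stretching the metric along observed gradients is the idea behind Shor's space dilation \cite{Shor}, the ellipsoid method \cite{NY}, the Online Newton Step \cite{HAK} and MetaGrad \cite{vEK}. Rodomanov and Nesterov \cite{RN} combined subgradient and ellipsoid steps for exact oracles. Estimating a square by the product of two independent samples is a classical device. What we add is its use in the metric update, together with an analysis that controls the resulting indefinite errors without any dependence on $d$. Combining candidate points through a tournament of line searches follows \cite{SidZ,MOSZ}, and our line search uses the median-of-means estimator \cite{NY}. One component of our lower bound is Nemirovski's function \cite{Nem}, with the usual argument that its pieces are discovered one at a time.

\section{Preliminaries}\label{sec:prelim}

Vectors are written in bold, and $\norm{\cdot}$ is the Euclidean norm. For a positive definite matrix $H$, let $\norm{\bv}_H^2=\bv^\top H\bv$, and let $\Pi^H_{\Wcal}$ be the projection on $\Wcal$ in this norm. The Frobenius norm is $\norm{\cdot}_{\mathrm F}$. The letters $c,C$ and the $\Ocal$ notation stand for universal positive constants, and $\tilde{\Ocal}$ also hides powers of logarithms.

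The domain $\Wcal\subset\reals^d$ is closed and convex. The function $F$ is \emph{$\lambda$-strongly convex} on $\Wcal$, so that
\begin{equation}\label{eq:sc}
F(\bw')\geq F(\bw)+\inner{\bg,\bw'-\bw}+\frac{\lambda}{2}\norm{\bw'-\bw}^2
\end{equation}
whenever $\bw,\bw'\in\Wcal$ and $\bg$ is a subgradient at $\bw$. Its minimizer is $\bw^*$, and the \emph{error} of a point is $\Delta(\bw)=F(\bw)-F(\bw^*)$.

A call to the oracle at $\bw\in\Wcal$ returns a fresh sample $\hat{\bg}$ from a distribution which may depend arbitrarily on $\bw$. Its mean $\bg(\bw)$ is a subgradient of $F$ at $\bw$, and
\[
\E\norm{\hat{\bg}}^2\leq G^2,\qquad \E\norm{\hat{\bg}-\bg(\bw)}^2\leq\sigma^2 .
\]
The first bound implies the second with $\sigma=G$, so we take $0\le\sigma\leq G$. In learning, a call computes a subgradient of the loss on a new example or mini-batch. The algorithm knows $\Wcal,\lambda,G,\sigma$, and never sees function values. These assumptions are in force throughout. They have the standard consequences that $F$ is $G$-Lipschitz, and that
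\begin{equation}\label{eq:basic}
\norm{\bw-\bw^*}\leq \frac{G}{\lambda},\qquad \Delta(\bw)\leq\frac{G^2}{2\lambda}\qquad\text{for all }\bw\in\Wcal.
\end{equation}
For a target error $\epsilon\in(0,G^2/\lambda]$, we write
\[
N_\epsilon=\frac{\sigma^2}{\lambda\epsilon},\qquad \Lambda_\epsilon=1+\log\frac{G^2}{\lambda\epsilon}.
\]

Our point of comparison is Theorem 5 of \cite{RSS}. It states that if projected SGD is run for $T$ steps with step sizes $1/\lambda t$, then the average $\bar{\bw}^\alpha_T$ of its last $\alpha T$ iterates satisfies
\begin{equation}\label{eq:rss}
\E[\Delta(\bar{\bw}^\alpha_T)]\leq\frac{2+2.5\log(1/(1-\alpha))}{\alpha}\cdot\frac{G^2}{\lambda T}.
\end{equation}
For $\alpha=1/2$, the right side is at most $8G^2/\lambda T$.

The main text explains the ideas, and \appref{app:proofs} contains the complete proofs.

\section{Lower Bounds}\label{sec:lower}

We first record the rate we are aiming for. This bound is classical, and the appendix recalls its short proof.

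\begin{proposition}\label{prop:stat}
For all $\lambda>0$, $0<\sigma\leq G$ and $T\geq1$, there is an interval $\Wcal$ on which every algorithm making $T$ calls has expected error at least $\sigma^2/(64\lambda T)$ for some problem.
\end{proposition}

Suffix averaging does not attain this rate, even in one dimension. To see this, take the function $F(w)=\frac12w^2+\max\{w,-7w\}$ from \cite{RSS}, on $\Wcal=[-6,6]$, and remove the noise: the oracle returns $w+1$ if $w\geq0$, and $w-7$ otherwise. Starting from $w_1=0$ with step sizes $1/t$, the numbers $t\,w_{t+1}$ cycle through $-1,6,5,\ldots,1,0$, whose mean is $5/2$. So for any fixed $\alpha$ we have $\Delta(\bar{w}^\alpha_T)\geq\bar{w}_T^\alpha=\Omega(1/T)$, although $\sigma=0$.

With an exact oracle, cutting-plane methods need only $\tilde{\Ocal}(d)$ calls. It is then natural to guess that $\tilde{\Ocal}(N_\epsilon+d)$ calls suffice in general. The next theorem refutes this guess.

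\begin{theorem}\label{thm:lower}
Let $k,d\geq2$ be integers with $d\geq10^6k^4\log d$. There are a domain $\Wcal\subset\reals^d$ and parameters $\lambda,\sigma,G,\epsilon$, with
\[
N_\epsilon=\Ocal(k^{11}\log^2d)\qquad\text{and}\qquad\Lambda_\epsilon=\Ocal(\log d),
\]
for which the following holds. Every algorithm, possibly randomized, that makes at most $dk/(100\log d)$ calls has error larger than $3\epsilon$ with probability at least $1/2$ on some problem. The noise in this problem is additive and Gaussian, with a fixed and known covariance.
\end{theorem}

Taking $k=\lfloor d^{\gamma}\rfloor$ with $0<\gamma<1/10$, we find that $\Omega(d^{1+\gamma}/\log d)$ calls are needed, while $N_\epsilon=\tilde{\Ocal}(d^{11\gamma})$ is polynomially smaller. This rules out a complexity of $\tilde{\Ocal}(N_\epsilon+d^s)$ for every $s<11/10$.

The idea is to split the variable as $\bw=(\bx,\by)$, where $\bx$ has few coordinates and carries all the noise. A function of $\bx$, which takes $k$ sequential moves to minimize, is visible only inside a thin tube around the graph of a random linear map $\bx\mapsto\by$. Without noise, a call outside the tube would reveal a whole row of this map. With noise, it reveals only $\Ocal(\log d)$ bits, whereas finding the tube again after each move requires $\Omega(d)$ new bits.

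\section{Recovering an $\Ocal(\sigma^2/\lambda T)$ Rate with a Two-Sample Metric}\label{sec:upper}

We now show that a burn-in of $\tilde{\Ocal}(d^2)$ calls is enough. The algorithm is SGD with normalized steps, in a metric $H_t$ which it learns along the way. It takes a number of rounds $n$, and assumes $\sigma>0$.

\begin{enumerate}
\item Pick any $\bw_1\in\Wcal$, and set $\mu_1=\lambda^2/G^2$ and $H_1=\mu_1I$.
\item For $t=1,\ldots,n$:
\begin{itemize}
\item Call the oracle four times at $\bw_t$, obtaining $\ba_t,\ba'_t,\hat{\bg}_t,\hat{\bg}'_t$.
\item Use the first two samples to set the step sizes:
\[
\tau_t=\sigma\sqrt{\frac{2}{\mu_t}},\quad
\theta_t=\frac{1}{\tau_t+\max\{\norm{\ba_t}_{H_t^{-1}},\norm{\ba'_t}_{H_t^{-1}}\}},\quad
\eta_t=\frac{\theta_t}{\sqrt n},\quad
\beta_t=\frac{\theta_t^2}{200\sqrt n}.
\]
\item Use the other two to update the metric:
\[
\mu_{t+1}=\mu_t+\frac{\lambda\eta_t}{2},\qquad
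H_{t+1}=H_t+\frac{\lambda\eta_t}{2}I+\frac{\beta_t}{2}\left(\hat{\bg}_t(\hat{\bg}'_t)^{\top}+\hat{\bg}'_t\hat{\bg}_t^\top\right).
\]
If $H_{t+1}$ is not positive definite, abort and return $\bw_1$.
\item Let $\bw_{t+1}=\Pi_{\Wcal}^{H_{t+1}}\left(\bw_t-\eta_tH_{t+1}^{-1}\hat{\bg}_t\right)$.
\end{itemize}
\item Return $\bar{\bw}=\sum_{t=1}^n\eta_t\bw_t\big/\sum_{t=1}^n\eta_t$.
\end{enumerate}

\begin{theorem}\label{thm:core}
Suppose that $0<\sigma\leq G$, $n\geq2$ and $\sqrt n\geq160000\,d\log(nG^2/\sigma^2)$. Then with probability at least $9/10$,
\[
F(\bar{\bw})-F(\bw^*)\leq 2^{19}\,\frac{\sigma^2}{\lambda n}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Let $\bg_t=\bg(\bw_t)$ and $\rho_t=\inner{\bg_t,\bw_t-\bw^*}$. We track $\norm{\bw_t-\bw^*}_{H_t}^2$. Since $\hat{\bg}_t$ and $\hat{\bg}'_t$ are independent, their product increases this quantity by exactly $\beta_t\rho_t^2$ in expectation, and the gradient step pays for that. The usual update $\hat{\bg}_t\hat{\bg}_t^\top$ would add a variance term as well. Such terms carry a factor of only $1/\sqrt n$, and would accumulate. In our update, all remaining terms are $\Ocal(1/n)$ per round, so the distance stays bounded. The error in the metric is a martingale, and stays small in a relative Frobenius norm for the same reason.

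Whenever $\norm{\bg_t}_{H_t^{-1}}$ exceeds the noise level $\tau_t$, the log-determinant of the metric grows by about $1/\sqrt n$. Its total growth is $\tilde{\Ocal}(d)$, so this happens in only $\tilde{\Ocal}(d\sqrt n)$ rounds. In the other rounds, the steps are as large as if $F$ were $\sigma$-Lipschitz.
\end{proof}

A failed run may have error of order $G^2/\lambda$, so \thmref{thm:core} does not yet give a useful bound in expectation. Without function values, we also cannot simply pick the best of several runs. Instead, we search the segment between two candidates for a point which is nearly as good as both.

\begin{lemma}\label{lem:merge}
For any $\bv,\bv'\in\Wcal$, $\epsilon\in(0,G^2/\lambda]$ and integer $r\geq1$, there is a procedure $\textsc{Merge}(\bv,\bv',\epsilon,r)$ which makes $\Ocal(r(N_\epsilon+\Lambda_\epsilon))$ calls, and returns a point $\bw$ of the segment $[\bv,\bv']$ such that
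\[
\E\left[\Big(F(\bw)-\min_{[\bv,\bv']}F\Big)^r\right]\leq\epsilon^r.
\]
\end{lemma}

We run the algorithm for a geometrically decreasing sequence of target errors, and merge each output with the point obtained so far. This gives our main result.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,G^2/\lambda]$, there is an algorithm which makes at most
\[
C\left(\frac{\sigma^2}{\lambda\epsilon}+d^2\Lambda_\epsilon^3\right)
\]
calls and has expected error at most $\epsilon$. Consequently, for every $T\geq1$, one can use at most $T$ calls to compute a point $\hat{\bw}\in\Wcal$ with
\[
\E[F(\hat{\bw})-F(\bw^*)]~\leq~\frac{2C\sigma^2}{\lambda T}+\frac{3G^2}{\lambda}\exp\left(-c\left(\frac{T}{d^2}\right)^{1/3}\right).
\]
\end{theorem}

The first term dominates once $T$ exceeds a constant times $d^2\log^3(2TG^2/\sigma^2)$. By \propref{prop:stat}, the minimax rate is then $\Theta(\sigma^2/\lambda T)$. In this range, \thmref{thm:main} improves \eqref{eq:rss} by a factor of order $G^2/\sigma^2$, and the cutting-plane bound in \eqref{eq:known} by a factor of order at least $d$. Up to logarithms, it improves on the cutting-plane bound as soon as $N_\epsilon\gg d$. For smaller budgets \eqref{eq:known} can be better, and the choice of method can be made in advance.

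The theorem also applies without strong convexity. Suppose that $F$ is only convex, that $\Wcal$ lies within distance $R$ of $\bw_1$, and that $\epsilon\leq GR$. Adding $\frac{\epsilon}{2R^2}\norm{\bw-\bw_1}^2$ changes $F$ by at most $\epsilon/2$, at most doubles $G$, and leaves $\sigma$ unchanged. Solving the new problem to error $\epsilon/2$ therefore gives expected error $\epsilon$ with
\[
\Ocal\left(\frac{\sigma^2R^2}{\epsilon^2}+d^2\log^3\frac{2GR}{\epsilon}\right)
\]
calls. This removes the factor $d$ and the logarithms from the leading term of the bounded-variance result in \cite{MOSZ}.

\section{High-Probability Bounds}\label{sec:hp}

\lemref{lem:merge} controls moments of any order, even though the noise may have only two. Merging independent runs along a binary tree thus yields a high-probability bound, with no need for bounded or sub-Gaussian gradients.

\begin{proposition}\label{prop:hp}
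Let $\epsilon\in(0,G^2/\lambda]$, $\delta\in(0,1/4]$ and $h=\lceil\log_2\log_2(1/\delta)\rceil$. There is an algorithm which has error at most $\epsilon$ with probability at least $1-\delta$, and whose number of calls is
\[
\Ocal\left(h^2\log(1/\delta)\left(\frac{\sigma^2}{\lambda\epsilon}+d^2\Lambda_\epsilon^2\right)\right).
\]
\end{proposition}

The factor $h^2$ comes from the depth of the tree, and we do not know whether it is needed.

\section{Discussion}

We have seen that in any fixed dimension, non-smoothness affects only the burn-in of strongly convex stochastic optimization. After that, the optimal rate is determined by the variance, up to a universal constant. Suffix averaging does not reach this rate, but SGD in a suitably learned metric does.

These are results about oracle complexity. A round of our algorithm involves $d\times d$ linear algebra and a projection in a quadratic norm. We made no attempt to optimize the constants, which are large, and we make no claim about practical performance. Also, unlike SGD, the algorithm needs to know bounds on $\sigma$ and $G$.

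The main question left open is the length of the burn-in, whose exponent we have only placed between $11/10$ and $2$. It would also be interesting to adapt to an unknown $\sigma$, and to find out how much of the improvement survives with memory linear in $d$.

\begin{thebibliography}{99}

\bibitem{CH} Y.~Carmon and O.~Hinder. Making SGD parameter-free. In \emph{COLT}, 2022. arXiv:2205.02160.

\bibitem{vEK} T.~van Erven and W.~Koolen. MetaGrad: Multiple learning rates in online learning. In \emph{NIPS}, 2016.

\bibitem{GL} S.~Ghadimi and G.~Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework. \emph{SIAM Journal on Optimization}, 22, 2012.

\bibitem{GZ} E.~Gladin and K.~Zaynullina. Ellipsoid method for convex stochastic optimization in small dimension. \emph{Computer Research and Modeling}, 13, 2021.

\bibitem{HLPR} N.~Harvey, C.~Liaw, Y.~Plan and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019. arXiv:1812.05217.

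\bibitem{HAK} E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem{HK} E.~Hazan and S.~Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. \emph{JMLR}, 15:2489--2512, 2014.

\bibitem{JNN} P.~Jain, D.~Nagaraj and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. In \emph{COLT}, 2019. arXiv:1904.12443.

\bibitem{JN} A.~Juditsky and Y.~Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. \emph{Stochastic Systems}, 4(1):44--80, 2014.

\bibitem{LSB} S.~Lacoste-Julien, M.~Schmidt and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem{MOSZ} A.~Marsden, L.~O'Carroll, A.~Sidford and C.~Zhang. Isotropic noise in stochastic and quantum convex optimization. In \emph{NeurIPS}, 2025.

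\bibitem{Nem} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10, 1994.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{RSS} A.~Rakhlin, O.~Shamir and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In \emph{ICML}, 2012. arXiv:1109.5647.

\bibitem{RN} A.~Rodomanov and Y.~Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. \emph{Mathematical Programming}, 199, 2023.

\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{ICML}, 2013.

\bibitem{Shor} N.~Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.

\bibitem{SidZ} A.~Sidford and C.~Zhang. Quantum speedups for stochastic optimization. In \emph{NeurIPS}, 2023.

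\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Some Technical Results}\label{app:tech}

This subsection concerns the algorithm of \secref{sec:upper}. Write $\bg_t=\bg(\bw_t)$, $\be_t=\bw_t-\bw^*$ and $\Delta_t=\Delta(\bw_t)$, and let $\E_t$ be the expectation conditioned on the rounds before $t$. We split the metric as $H_t=P_t+Z_t$, where
\[
P_t=\mu_tI+\sum_{s<t}\beta_s\bg_s\bg_s^\top .
\]
The matrices $P_t$ are positive definite and increasing, $Z_1=0$, and
\begin{equation}\label{eq:Z}
Z_{t+1}-Z_t=\beta_t\left(\tfrac12\left(\hat{\bg}_t(\hat{\bg}'_t)^\top+\hat{\bg}'_t\hat{\bg}_t^\top\right)-\bg_t\bg_t^\top\right).
\end{equation}
Set $V_1=1$ and $W_1=0$, and define
\begin{align*}
V_{t+1}&=\be_t^\top H_{t+1}\be_t-2\eta_t\inner{\hat{\bg}_t,\be_t}+2\eta_t^2\norm{\hat{\bg}_t}^2_{P_t^{-1}},\\
W_{t+1}&=\norm{P_t^{-1/2}Z_{t+1}P_t^{-1/2}}_{\mathrm F}^2,\\
U_t&=V_t+1600\,W_t+\sum_{s<t}\eta_s\Delta_s .
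\end{align*}
Note that $U_{t+1}$ is defined even if the algorithm aborts in round $t$. We call $t\in\{1,\ldots,n+1\}$ \emph{safe} if $U_1,\ldots,U_t$ are all defined and at most $400$. This event is determined by the rounds before $t$.

\begin{lemma}\label{lem:safe}
If $t$ is safe, then the algorithm did not abort before round $t$, and
\[
\tfrac12P_t\preceq H_t\preceq\tfrac32P_t,\qquad
\norm{\be_t}_{H_t}^2\leq V_t\leq400,\qquad
\norm{P_t^{-1/2}Z_tP_t^{-1/2}}^2_{\mathrm F}\leq W_t.
\]
If in addition $t\leq n$, then $U_{t+1}\geq0$.
\end{lemma}

\begin{proof}
The displayed inequalities hold for $t=1$ by \eqref{eq:basic}. Suppose they hold for a safe $t\leq n$. Let $z=\norm{\be_t}_{P_t}^2\leq800$ and $\omega=\sqrt{W_{t+1}}$. The Frobenius norm dominates the spectral norm, so $-\omega P_t\preceq Z_{t+1}\preceq\omega P_t$. Hence $\be_t^\top H_{t+1}\be_t\geq(1-\omega)z$. We also have $2\eta_t\inner{\hat{\bg}_t,\be_t}\leq2\eta_t^2\norm{\hat{\bg}_t}^2_{P_t^{-1}}+z/2$. Together, these give
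\[
V_{t+1}\geq\left(\tfrac12-\omega\right)z.
\]
If $\omega>1/2$, then $U_{t+1}\geq400-800\omega+1600\omega^2>400$. In this case $U_{t+1}\geq0$ and $t+1$ is not safe, so there is nothing more to prove.

If $\omega\leq1/2$, then $U_{t+1}\geq V_{t+1}\geq0$. As $P_t\preceq P_{t+1}$, we get $\frac12P_{t+1}\preceq H_{t+1}\preceq\frac32P_{t+1}$. In particular the algorithm does not abort, and $H_{t+1}^{-1}\preceq2P_t^{-1}$. The projection cannot increase the $H_{t+1}$-distance to $\bw^*$, so
\[
\norm{\be_{t+1}}^2_{H_{t+1}}\leq\norm{\be_t-\eta_tH_{t+1}^{-1}\hat{\bg}_t}^2_{H_{t+1}}\leq V_{t+1}\leq U_{t+1},
\]
which is at most $400$ if $t+1$ is safe. Finally, $B=P_{t+1}^{-1/2}P_t^{1/2}$ satisfies $BB^\top\preceq I$, and therefore
\[
\norm{P_{t+1}^{-1/2}Z_{t+1}P_{t+1}^{-1/2}}_{\mathrm F}
=\norm{B\,P_t^{-1/2}Z_{t+1}P_t^{-1/2}B^\top}_{\mathrm F}\leq\omega.\qedhere
\]
\end{proof}

For a safe $t\le n$, let $q_t=\norm{\bg_t}_{H_t^{-1}}$ and $X_t=(q_t+\tau_t)\theta_t$. By \lemref{lem:safe} we have $H_t\succeq\frac{\mu_t}{2}I$, so each of the four samples $\hat{\bg}$ of round $t$ satisfies
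\begin{equation}\label{eq:noise}
\E_t\norm{\hat{\bg}-\bg_t}^2_{H_t^{-1}}\leq\tau_t^2 .
\end{equation}
The next lemma says that $\theta_t$ behaves like $1/(q_t+\tau_t)$.

\begin{lemma}\label{lem:theta}
If $t\leq n$ is safe, then $\E_t[X_t^4]\leq16$, $\E_t[X_t^2]\leq4$ and $\E_t[\min\{X_t,1\}]\geq2/5$.
\end{lemma}

\begin{proof}
Let $\zeta=\norm{\ba_t-\bg_t}_{H_t^{-1}}/\tau_t$, and define $\zeta'$ from $\ba'_t$ in the same way. These variables are conditionally independent, with second moments at most $1$. By the triangle inequality, $q_t+\tau_t\leq1/\theta_t+\tau_t\zeta$. Since $\tau_t\theta_t\leq1$, this gives $X_t\leq1+\zeta$, and likewise $X_t\leq1+\zeta'$. Thus
\[
\E_t[X_t^4]\leq\E_t[(1+\zeta)^2]\,\E_t[(1+\zeta')^2]\leq16,
\]
which also implies the second bound.

In the other direction, $1/\theta_t\leq q_t+\tau_t+\tau_t\max\{\zeta,\zeta'\}$, so $\min\{X_t,1\}\geq1/(1+\max\{\zeta,\zeta'\})$. As $\E_t\max\{\zeta,\zeta'\}\leq\sqrt2$, Jensen's inequality gives the lower bound $1/(1+\sqrt2)>2/5$.
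\end{proof}

\begin{lemma}\label{lem:drift}
With probability at least $1-15/400$, the index $n+1$ is safe.
\end{lemma}

\begin{proof}
Fix a safe $t\leq n$, and let $\kappa=q_t+\tau_t$ and $\rho=\inner{\bg_t,\be_t}$. By \eqref{eq:sc}, Cauchy-Schwarz and \lemref{lem:safe},
\begin{equation}\label{eq:rho}
0\leq\Delta_t+\frac\lambda2\norm{\be_t}^2\leq\rho\leq20\kappa .
\end{equation}
By \lemref{lem:theta},
\[
\E_t[\eta_t]\geq\frac{2}{5\kappa\sqrt n},\qquad
\E_t[\eta_t^2]\leq\frac{4}{\kappa^2n},\qquad
\E_t[\beta_t]\leq\frac{1}{50\kappa^2\sqrt n},\qquad
\E_t[\beta_t^2]\leq\frac{1}{2500\kappa^4n}.
\]
In particular, $\rho\,\E_t[\beta_t]\leq\E_t[\eta_t]$. Also, \eqref{eq:noise} and $P_t^{-1}\preceq\frac32H_t^{-1}$ give $\E_t\norm{\hat{\bg}_t}^2_{P_t^{-1}}\leq\frac32\kappa^2$, and the same holds for $\hat{\bg}'_t$.

Given the past, $\theta_t$, $\hat{\bg}_t$ and $\hat{\bg}'_t$ are independent. Using this and then \eqref{eq:rho}, we get
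\begin{align*}
\E_t[V_{t+1}+\eta_t\Delta_t]
&=\norm{\be_t}_{H_t}^2+\E_t[\eta_t]\left(\frac\lambda2\norm{\be_t}^2+\Delta_t-2\rho\right)+\E_t[\beta_t]\rho^2
+2\E_t[\eta_t^2]\,\E_t\norm{\hat{\bg}_t}^2_{P_t^{-1}}\\
&\leq V_t-\E_t[\eta_t]\rho+\E_t[\beta_t]\rho^2+\frac{12}{n}~\leq~V_t+\frac{12}{n}.
\end{align*}
Next, the increment in \eqref{eq:Z} has mean zero given the past and $\theta_t$, so the cross term vanishes when we expand $W_{t+1}$. Centering a random matrix does not increase its mean squared Frobenius norm, and neither does symmetrizing it. With \lemref{lem:safe}, this gives
\[
\E_t[W_{t+1}]\leq W_t+\E_t[\beta_t^2]\;\E_t\norm{\hat{\bg}_t}^2_{P_t^{-1}}\;\E_t\norm{\hat{\bg}'_t}^2_{P_t^{-1}}\leq W_t+\frac{9}{10^4\,n}.
\]
Combining the two bounds, $\E_t[U_{t+1}]\leq U_t+14/n$.

Stop the process $U_t$ when it first exceeds $400$, or at $n+1$ if it never does. The stopped value has expectation at most $1+14$, and is nonnegative by \lemref{lem:safe}. Markov's inequality completes the proof.
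\end{proof}

\subsection{Proof of \thmref{thm:core}}

Let $Q=nG^2/\sigma^2\geq n$. The hypothesis implies $n\geq10^{10}$. Define $Y_t=\min\{X_t,1\}$ if $t$ is safe, and $Y_t=1$ otherwise. Then $Y_t\in[0,1]$ and $\E_t[Y_t]\geq2/5$. The martingale $\sum_{t\le n}(Y_t-\E_t[Y_t])$ has variance at most $n/4$, so by Chebyshev's inequality, $\sum_tY_t\geq3n/10$ with probability at least $1-25/n$. By \lemref{lem:drift}, with probability at least $9/10$ this holds and $n+1$ is safe. We work on that event.

Since $U_{n+1}\le 400$ and $V_{n+1},W_{n+1}\geq0$, we have $\sum_t\eta_t\Delta_t\leq400$. By convexity,
\begin{equation}\label{eq:avg}
\Delta(\bar{\bw})\leq\frac{400}{\sum_{t=1}^n\eta_t}.
\end{equation}
It remains to bound the sum of the step sizes from below. Define
\[
\pi_t=\tau_t\theta_t\in(0,1],\qquad \chi_t=\min\{q_t\theta_t,1\},\qquad \nu_t=\frac{\sigma\sqrt{8n\mu_t}}{\lambda}.
\]
Then $\pi_t+\chi_t\geq Y_t$, and the update of $\mu_t$ reads
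\begin{equation}\label{eq:nu}
\nu_{t+1}^2=\nu_t^2+\pi_t\nu_t .
\end{equation}

We first bound the metric from above. By \eqref{eq:nu}, $\nu_{t+1}\leq\nu_t+1/2$. As $\nu_1=\sigma\sqrt{8n}/G\leq\sqrt{8n}$, we get $\nu_{n+1}\leq n$, and so
\begin{equation}\label{eq:mu}
\frac{\mu_{n+1}}{\mu_1}=\frac{\nu_{n+1}^2}{\nu_1^2}\leq Q.
\end{equation}
Moreover, $\theta_t\leq1/\tau_t$ implies $\beta_t\leq\mu_{n+1}/(400\sigma^2\sqrt n)$. Since $\norm{\bg_t}\le G$,
\[
P_{n+1}\preceq\mu_{n+1}\left(1+\frac{\sqrt nG^2}{400\sigma^2}\right)I\preceq Q^2P_1 .
\]

We now use this to show that $\chi_t$ is usually small. We have $P_{t+1}\succeq P_t+\beta_t\bg_t\bg_t^\top$ and $P_t^{-1}\succeq\frac12H_t^{-1}$, so
\[
\log\frac{\det P_{t+1}}{\det P_t}\geq\log\left(1+\beta_t\norm{\bg_t}^2_{P_t^{-1}}\right)
\geq\log\left(1+\frac{\chi_t^2}{400\sqrt n}\right)\geq\frac{\chi_t^2}{800\sqrt n}.
\]
Summing over $t$ and using the hypothesis, $\sum_t\chi_t^2\leq1600\sqrt n\,d\log Q\leq n/100$. By Cauchy-Schwarz, $\sum_t\chi_t\leq n/10$. Consequently, $\sum_t\pi_t\geq3n/10-n/10=n/5$.

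Finally, we return to \eqref{eq:nu}. If $\nu_t\leq1$, then $\log(\nu_{t+1}/\nu_t)\geq\frac12\log(1+\pi_t)\geq\pi_t/3$. If $\nu_t>1$, then $\nu_{t+1}\leq\sqrt2\nu_t$, and so $\nu_{t+1}-\nu_t=\pi_t\nu_t/(\nu_{t+1}+\nu_t)\geq\pi_t/3$. In both cases, $\nu_t+\log\nu_t$ increases by at least $\pi_t/3$. Using \eqref{eq:mu},
\[
\nu_{n+1}-\nu_1\geq\frac{n}{15}-\frac12\log Q\geq\frac{n}{16}.
\]
Therefore,
\[
\sum_{t=1}^n\eta_t=\frac{2(\mu_{n+1}-\mu_1)}{\lambda}=\frac{\lambda(\nu_{n+1}^2-\nu_1^2)}{4n\sigma^2}\geq\frac{\lambda n}{1024\,\sigma^2}.
\]
Substituting in \eqref{eq:avg} proves the theorem, since $400\cdot1024<2^{19}$.

\subsection{Proof of \lemref{lem:merge}}

Parameterize the segment by arc length, and let $\phi$ be the restriction of $F$ to it. Its domain $I_0$ has length $\ell_0\leq2G/\lambda$. Taking the inner product of an oracle answer with the unit direction of the segment gives an unbiased estimate of a subgradient of $\phi$, with variance at most $\sigma^2$.

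At step $j=0,1,\ldots$ we hold an interval $I_j$ of length $\ell_j=(3/4)^j\ell_0$. If $\ell_j\leq\epsilon/2G$, we return its midpoint. Otherwise, we set
\[
z_j=\ell_j\sqrt{\lambda/\epsilon},\qquad
v_j=\frac{\sqrt{\lambda\epsilon}}{10}\max\{z_j,1/z_j\}^{1/4},\qquad
b_j=1+\left\lfloor\frac{4\sigma^2}{v_j^2}\right\rfloor .
\]
At the midpoint of $I_j$, we compute $4r-1$ independent averages of $b_j$ estimates each. If their median is positive, we delete the rightmost quarter of $I_j$, and otherwise the leftmost quarter. The closed interval that remains is $I_{j+1}$.

There are $\Ocal(\Lambda_\epsilon)$ steps, and $b_j\leq1+400N_\epsilon\min\{z_j,1/z_j\}^{1/2}$. Since the $z_j$ form a geometric sequence, the number of calls is $\Ocal(r(N_\epsilon+\Lambda_\epsilon))$.

Let $D_j=\min_{I_{j+1}}\phi-\min_{I_j}\phi\geq0$. As $\phi$ is $G$-Lipschitz, the returned point has value at most $\min_{I_0}\phi+\sum_jD_j+\epsilon/2$. Condition on the steps before $j$. Let $x$ be the midpoint of $I_j$, let $s$ be the mean of the estimates at $x$, and let $x^*$ minimize $\phi$ on $I_j$. If $D_j>0$, then $x^*$ lies in the deleted quarter, so $\ell_j/4\leq|x-x^*|\leq\ell_j/2$. Since $x\in I_{j+1}$, \eqref{eq:sc} gives
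\[
0<D_j\leq\phi(x)-\phi(x^*)\leq s(x-x^*)-\frac\lambda2(x-x^*)^2 .
\]
It follows that $D_j\leq|s|\ell_j/2$ and $|s|>\lambda\ell_j/8$. It also follows that $s(x-x^*)>0$. So either $s<0$ and the median was positive, or $s>0$ and it was not. In both cases, at least $2r$ of the averages are at distance $|s|$ or more from $s$. By Chebyshev's inequality and a union bound, this has probability at most
\[
2^{4r}\left(\frac{\sigma^2}{b_js^2}\right)^{2r}\leq\left(\frac{v_j}{|s|}\right)^{4r}.
\]
Thus the conditional $L^r$ norm of $D_j$ is zero if $|s|\leq\lambda\ell_j/8$, and is otherwise at most
\[
\frac{|s|\ell_j}{2}\min\left\{1,\frac{v_j^4}{s^4}\right\}
\leq\min\left\{\frac{v_j\ell_j}{2},\frac{256\,v_j^4}{\lambda^3\ell_j^2}\right\}.
\]
The right side is deterministic, so it bounds the unconditional norm too. It is at most $\epsilon z_j^{3/4}/20$ when $z_j\leq1$, and at most $0.03\,\epsilon/z_j$ when $z_j>1$. We have $\sum_{z_j\leq1}z_j^{3/4}\leq6$ and $\sum_{z_j>1}1/z_j\leq4$. By Minkowski's inequality, the $L^r$ norm of $\sum_jD_j$ is at most $0.42\,\epsilon$, and the lemma follows.

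\subsection{Proof of \thmref{thm:main}}\label{app:main}

We first define a procedure $\textsc{Run}(\epsilon)$, which makes $\Ocal(N_\epsilon+d^2\Lambda_\epsilon^2)$ calls and has error at most $\epsilon$ with probability at least $9/10$. Let
\[
Q=\frac{2^{19}G^2}{\lambda\epsilon},\qquad n=\left\lceil\max\left\{2^{19}N_\epsilon,\,(160000\,d\log Q)^2\right\}\right\rceil .
\]
If $n\leq Q$, then $\bar{\sigma}^2=nG^2/Q$ is positive and lies in $[\sigma^2,G^2]$, so it is a valid variance bound. We run the algorithm of \secref{sec:upper} with $\bar{\sigma}$ in place of $\sigma$. \thmref{thm:core} applies, and its bound equals $\epsilon$. If $n>Q$, we run $2n$ steps of SGD and average the last half. By \eqref{eq:rss}, the expected error is at most $4G^2/\lambda n\leq\epsilon/10$, and Markov's inequality gives the claim.

Now let $\epsilon_i=2^{-i}G^2/\lambda$, and let $J$ be the first index with $3\epsilon_J\leq\epsilon$. Start from any $\bv_0\in\Wcal$, and for $i=1,\ldots,J$ compute, with fresh samples,
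\[
\bv'_i=\textsc{Run}(\epsilon_i),\qquad \bv_i=\textsc{Merge}(\bv_{i-1},\bv'_i,\epsilon_i,1).
\]
The output is $\bv_J$. Given $\bv_{i-1}$, we have $\Delta(\bv'_i)\leq\epsilon_i$ with probability at least $9/10$. Hence, by \lemref{lem:merge},
\[
\E[\Delta(\bv_i)]\leq\epsilon_i+\E\left[\min\{\Delta(\bv_{i-1}),\Delta(\bv'_i)\}\right]\leq2\epsilon_i+\frac1{10}\E[\Delta(\bv_{i-1})].
\]
Since $\Delta(\bv_0)\leq\epsilon_0$, induction gives $\E[\Delta(\bv_i)]\leq3\epsilon_i$ for all $i$. We have $\epsilon_J>\epsilon/6$ and $J=\Ocal(\Lambda_\epsilon)$, so the total number of calls is
\[
\sum_{i=1}^J\Ocal\left(N_{\epsilon_i}+d^2\Lambda_{\epsilon_i}^2\right)\leq C\left(N_\epsilon+d^2\Lambda_\epsilon^3\right).
\]

For the second statement, take
\[
\epsilon=\max\left\{\frac{2C\sigma^2}{\lambda T},~\frac{G^2}{\lambda}\exp\left(1-\left(\frac{T}{2Cd^2}\right)^{1/3}\right)\right\}.
\]
If $\epsilon>G^2/\lambda$, then any point of $\Wcal$ will do, by \eqref{eq:basic}. Otherwise, $CN_\epsilon$ and $Cd^2\Lambda_\epsilon^3$ are each at most $T/2$, and the first statement applies.

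\subsection{Proof of \propref{prop:hp}}

Take a complete binary tree of height $h$. At each leaf, place the output of an independent call to the procedure $\textsc{Run}(\epsilon/2)$ from \appref{app:main}. At a node of height $l\geq1$, place $\textsc{Merge}(\bv,\bv',\epsilon/4h,2^l+3)$, where $\bv,\bv'$ are the points at its children. Return the point at the root.

Call a node of height $l$ \emph{bad} if its error exceeds $\epsilon/2+l\epsilon/2h$, and let $p_l$ be the probability of this event. An internal node can be bad only if both children are bad, or if its merge loses more than $\epsilon/2h$. The children are independent, so \lemref{lem:merge} and Markov's inequality give
\[
p_l\leq p_{l-1}^2+2^{-2^l-3}.
\]
Since $p_0\leq1/10$, induction gives $p_l\leq\frac142^{-2^l}$, and hence $p_h\leq\delta$.

The leaves use $\Ocal(2^h(N_\epsilon+d^2\Lambda_\epsilon^2))$ calls. The merges at each of the $h$ heights use $\Ocal(2^hh(N_\epsilon+\Lambda_\epsilon))$ calls. As $2^h\leq2\log_2(1/\delta)$, the result follows.

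\subsection{Proof of \propref{prop:stat}}

Let $s^2=\sigma^2/2$, $a=s/(2\lambda\sqrt T)$ and $\Wcal=[-a,a]$. Consider the two functions $\frac\lambda2(w\pm a)^2$, with additive $\mathcal N(0,s^2)$ noise. The second moment of an answer is at most $s^2+(2\lambda a)^2\leq G^2$. The Kullback-Leibler divergence between the laws of the $T$ answers is $T(2\lambda a)^2/2s^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So for one of the two functions, the output is at distance at least $a$ from the minimizer with probability at least $1/4$. The expected error is then at least $\lambda a^2/8=\sigma^2/(64\lambda T)$.

\subsection{Proof of \thmref{thm:lower}}

We construct a random problem on which every deterministic algorithm with $T\leq dk/(100\log d)$ calls fails with probability at least $1/2$. The claim for randomized algorithms then follows by averaging.

\paragraph{The problem.} Set
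\[
p=\lceil10^5k^4\log d\rceil,\quad m=d-p\geq\frac d2,\quad r=\frac{1}{100k^{3/2}},\quad a=300k,\quad L=a\sqrt{2pm},\quad\lambda=\epsilon=\frac{1}{10\sqrt k}.
\]
Write $\bw=(\bx,\by)\in\reals^p\times\reals^m$, and let $\Wcal$ be the product of the two unit balls. Draw $\bu_1,\ldots,\bu_k$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. Independently, draw an $m\times p$ matrix $M$ with independent rows. Each row is distributed as $\mathcal N(0,a^2I_p)$, conditioned on having norm at most $a\sqrt{2p}$. By Markov's inequality, the conditioning event has probability at least $1/2$. Define
\[
f_0(\bw)=\norm{L\by-M\bx}_\infty-\frac1{\sqrt k},\qquad f_i(\bw)=\inner{\bu_i,\bx}-4ir\quad(1\leq i\leq k),
\]
and
\[
F(\bw)=\max_{0\leq i\leq k}f_i(\bw)+\frac\lambda2\norm{\bw}^2 .
\]
The maximum is over $2m+k$ affine pieces, which we list in a fixed order. The oracle returns the gradient of the first maximal piece, plus $\lambda\bw$, plus the noise $(\xi,\mathbf 0)$, where $\xi\sim\mathcal N(0,a^2pI_p)$.

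Thus $\sigma^2=a^2p^2$, and $N_\epsilon=100ka^2p^2=\Ocal(k^{11}\log^2d)$. We can take $G=\Ocal(kd)$ for all realizations, so $\Lambda_\epsilon=\Ocal(\log d)$.

\paragraph{A modified oracle.} We analyze the algorithm against an oracle which \emph{releases} the vectors $\bu_i$ in order. Suppose that exactly $i-1<k$ of them have been released when a query $\bw$ arrives. If
\begin{equation}\label{eq:release}
\max_{0\leq j<i}f_j(\bw)\leq r-4ir,
\end{equation}
then $\bu_i$ is released, and the query is recorded as $(\bx^{(i)},\by^{(i)})$. At most one vector is released per query. The oracle then answers as before, but uses only $f_0$ and the released $f_j$.

Let $\bx_1,\ldots,\bx_T$ be the $\bx$-parts of the queries in this modified run, and $\bx_{T+1}$ that of the output. Let $S_j$ be the span of those among $\bx^{(1)},\ldots,\bx^{(j)}$ that are recorded. We denote by $\mathcal A$ the event that all of the following hold:
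\begin{enumerate}
\item $|\inner{\bu_i,\bu_j}|\leq r$ for all $i\neq j$.
\item $|\inner{\bu_j,\bx_t}|\leq r$ whenever $t\le T+1$ and $\bu_j$ was not released by the first $t-1$ queries.
\item For every $j$, the projection of $\bu_j$ on $S_j$ has norm at most $r$.
\end{enumerate}
The modified run makes no use of $\bu_j$ until it answers the query that releases $\bu_j$. So $S_j$ is independent of $\bu_j$. The same is true of $\bx_t$ multiplied by the indicator of the condition in item 2. By Hoeffding's inequality, any $\bv$ with $\norm{\bv}\leq1$ which is independent of $\bu_j$ satisfies
\[
\Pr\left(|\inner{\bu_j,\bv}|>r/\sqrt k\right)\leq2\exp\left(-pr^2/2k\right)\leq2d^{-5}.
\]
We apply this to the vectors in items 1 and 2, and to an orthonormal basis of each $S_j$. There are at most $2k^2+k(T+1)\leq3d^3$ such events, so $\Pr(\mathcal A)\geq1-6/d^2\geq3/4$.

On $\mathcal A$, the two oracles give the same answers when they use the same noise. This is immediate once all the vectors are released. Otherwise, consider a query which arrives when $i-1<k$ are released. If \eqref{eq:release} fails, then by item 2, every $f_j$ with $j\geq i$ is at most $r-4ir$, and so is not maximal. If \eqref{eq:release} holds, then $\bu_i$ is released, and $f_i\geq-r-4ir>r-4jr\geq f_j$ for all $j>i$. By induction over the queries, the true run and the modified run coincide on $\mathcal A$.

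\paragraph{Success requires releasing every vector.} Suppose that $\mathcal A$ holds. Let $\bx^\circ=-\frac1{2\sqrt k}\sum_i\bu_i$ and $\by^\circ=M\bx^\circ/L$. By item 1 and $kr\leq1/100$, we have $\norm{\bx^\circ}\leq1$, and $\inner{\bu_i,\bx^\circ}\leq-0.49/\sqrt k$ for all $i$. The bound on the rows of $M$ gives $\norm{\by^\circ}\leq1$. Hence
\[
F(\bw^*)\leq F(\bx^\circ,\by^\circ)\leq-\frac{0.49}{\sqrt k}+\lambda=-\frac{0.39}{\sqrt k}.
\]
If $\bu_k$ is never released, then by item 2, the value of $F$ at the output is at least $-r-4kr\geq-0.05/\sqrt k$. The error then exceeds $3\epsilon$.

Suppose instead that all $k$ vectors are released. For $2\leq i\leq k$, \eqref{eq:release} gives
\[
\norm{L\by^{(i)}-M\bx^{(i)}}_\infty\leq\frac1{\sqrt k}\qquad\text{and}\qquad\inner{\bu_{i-1},\bx^{(i)}}\leq-3r.
\]
By item 3, the second inequality implies that $\bx^{(i)}$ is at distance at least $2r$ from $S_{i-1}$. Let $X$ and $Y$ be the matrices with columns $\bx^{(i)}$ and $\by^{(i)}$ respectively, for $i=2,\ldots,k$. Computing the Gram determinant by Gram-Schmidt, we get
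\begin{equation}\label{eq:B}
\det(X^\top X)\geq(2r)^{2(k-1)}\qquad\text{and}\qquad\max_{j,l}|(MX-LY)_{jl}|\leq\frac1{\sqrt k}.
\end{equation}
Let $\mathcal B$ be the event that the modified run releases all $k$ vectors and \eqref{eq:B} holds. We have shown that the algorithm fails on $\mathcal A\setminus\mathcal B$. So it suffices to prove that $\Pr(\mathcal B)\leq1/4$.

\paragraph{Counting information.} Define the transcript $\mathcal T$ of the modified run as follows. It lists $\bu_1,\ldots,\bu_k$, and then for each query, whether a vector was released, which affine piece was used, and the answer. The transcript determines all the queries, as well as $X$ and $Y$.

We bound the mutual information $\mathrm I(M;\mathcal T)$, in nats, by the chain rule. The vectors $\bu_i$ are independent of $M$. For each query, the two discrete items contribute at most $\log(2(2m+k))$. Given these items and the past, the answer is a known vector plus $(\bv+\xi,\mathbf 0)$, where $\bv$ is either zero or a signed row of $M$. Its contribution is at most the expected divergence of $\mathcal N(\bv,a^2pI_p)$ from $\mathcal N(0,a^2pI_p)$, and this divergence is $\norm{\bv}^2/(2a^2p)\leq1$. Therefore,
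\[
\mathrm I(M;\mathcal T)\leq T(1+\log(6d))\leq3T\log d\leq0.03\,dk.
\]

On the other hand, fix a transcript which satisfies the determinant bound in \eqref{eq:B}, and draw $M$ independently of it. Each row of $MX$ has a density on $\reals^{k-1}$, which is at most twice the corresponding Gaussian density, and so at most $2(2\sqrt{2\pi}\,ar)^{-(k-1)}$. The probability that this row lies in a given cube of side $2/\sqrt k$ is thus at most
\[
2\left(\sqrt{2\pi k}\,ar\right)^{-(k-1)}=2\left(3\sqrt{2\pi}\right)^{-(k-1)}\leq e^{-(k-1)}.
\]
The rows are independent, so $\mathcal B$ has probability at most $e^{-m(k-1)}$ under the product of the laws of $M$ and $\mathcal T$. Applying the data processing inequality to the indicator of $\mathcal B$, as in the proof of Fano's inequality, gives
\[
\mathrm I(M;\mathcal T)\geq\Pr(\mathcal B)\,m(k-1)-\log2 .
\]
Since $m(k-1)\geq dk/4$, we conclude that $\Pr(\mathcal B)\leq0.12+4/(dk)\leq1/4$, as required.

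\end{document}
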